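\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{enumerate}
\usepackage{hyperref}

\title{Complexity and Approximation of a Tropical Optimization Problem with Application to Scheduling under Uncertain Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\maketitle

\begin{abstract}
When all activities of a project share one clock, the minimum span of completion times under start-finish constraints is given by an explicit max-plus formula. We consider projects in which each activity has its own clock, and the clocks are compared, with bounded errors, along the links of a network. The least span that can be guaranteed in advance extends both this formula and the optimal precision of clock synchronization of Halpern, Megiddo and Munshi. We determine how well it can be computed in terms of the largest number $f$ of start times on which one completion time depends. For unrestricted $f$, an explicit formula approximates it within a factor $2$ in polynomial time, and every smaller constant factor is NP-hard. For fixed $f\geq2$, the factor $1+\varepsilon$ is achieved in polynomial time of degree $f^{O(1/\varepsilon)}$, and degree $f^{\Omega(1/\varepsilon)}$ is necessary for small $\varepsilon$ under the Exponential Time Hypothesis. For $f=1$, degree $1/\varepsilon+O(1)$ suffices, and this is optimal up to the additive constant under the Strong Exponential Time Hypothesis. The threshold problem for the optimal precision of clock synchronization is shown to be NP-complete, even for networks of diameter two with unit uncertainties.
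\\

\textbf{Key-Words:} max-plus algebra, span seminorm, just-in-time scheduling, clock synchronization, approximation scheme, computational complexity.
\\

\textbf{MSC (2020):} 15A80, 90B35, 90C47, 68Q17, 68W25
\end{abstract}

\section{Introduction}

Many scheduling problems become linear over the max-plus semifield, and a number of them can then be solved by a formula \cite{CG,But}. A basic example from just-in-time manufacturing is to choose start times so that the completion times have the least possible span, that is, the least difference between the latest and the earliest of them. The problem was solved by Butkovi\v{c} and Tam \cite{BT}. Krivulin \cite{Kri13} gave a compact vector solution to a more general problem, and later described all solutions \cite{Kri17}.

These solutions prescribe start times on a common clock. If the activities run at different sites, each is started by a local clock, and the clocks can be compared only approximately. The number that then describes the project is the least span $\Gamma$ that can be promised before the comparisons are made. We ask how much of the explicit solution survives for this number.

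The case in which each completion time is simply a start time is a classical problem of distributed computing. Lundelius and Lynch \cite{LL} proved that $\Gamma=u(1-1/n)$ for $n$ pairwise linked clocks with uncertainty $u$. Halpern, Megiddo and Munshi \cite{HMM} gave an optimal synchronization algorithm for an arbitrary network and characterized its precision $\Gamma$ by an optimization problem. For given measurements, the best precision is a maximum cycle mean \cite{HMM,AHR} and is easy to compute. The worst case over all measurements is less well understood. It lies between half the diameter of the network and the diameter, and closed forms have been found for special networks such as meshes and tori \cite{BW,FW}. To our knowledge, the complexity of computing it has remained open since \cite{HMM}.

We settle this question and the corresponding approximation question for general start-finish constraints. The answer depends on the \emph{fan-in} $f$, the largest number of start times on which one completion time depends. Let there be $n$ start times and $m$ completion times.
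\begin{enumerate}
\item For unrestricted $f$, an explicit formula gives $\Gamma$ within a factor $2$ in polynomial time (Theorem~\ref{T-two}). Every smaller constant factor is NP-hard (Theorem~\ref{T-hard-two}).
\item For every integer $k\geq1$, the factor $1+1/k$ is achieved by solving at most $m^{f+\cdots+f^{k}}$ linear programs of polynomial size (Theorem~\ref{T-scheme}). For $f\geq2$, the exponent must grow exponentially in $k$, unless the Exponential Time Hypothesis fails (Theorem~\ref{T-hard-f}).
\item For clock synchronization, where $f=1$ and $m=n$, it is NP-complete to decide whether $\Gamma$ reaches a given value, and coNP-complete to decide whether it equals half the diameter (Theorem~\ref{T-NP}). The scheme solves $n^{k}$ linear programs, while any constant factor below $1+1/k$, for fixed $k\geq3$, requires time $n^{k-o(1)}$ under the Strong Exponential Time Hypothesis (Theorem~\ref{T-SETH}).
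\end{enumerate}

Section~\ref{S-ME} states the scheduling problem, and Section~\ref{S-PR} collects notation and elementary facts. In Section~\ref{S-OP} we solve the problem for given measurements and derive the characterization of $\Gamma$ on which all later proofs rest. Sections~\ref{S-AS} and~\ref{S-LB} contain the algorithms and the lower bounds. A small project is worked out in Section~\ref{S-NE}.

\section{Motivating Example}\label{S-ME}

Consider activities $j\in V=\{1,\ldots,n\}$ that contribute to products $i=1,\ldots,m$. Let $c_{ij}$ be the least time lag between the start of activity $j$ and the completion of product $i$, with $c_{ij}=-\infty$ if $i$ does not depend on $j$. Activity $j$ starts when its clock shows the planned time $x_{j}$. This happens at the real time $x_{j}+\theta_{j}$, where the offset $\theta_{j}$ is unknown. Products are completed without delay, at the times
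$$
y_{i}=\max_{j}(c_{ij}+x_{j}+\theta_{j}).
$$

The activities are the nodes of a connected undirected network. Each link $\{l,j\}$ has a known \emph{uncertainty} $u_{lj}=u_{jl}\geq0$ and supplies a \emph{reading} $h_{lj}=-h_{jl}$ such that
\begin{equation}
|\theta_{l}-\theta_{j}-h_{lj}|\leq u_{lj}/2.
\label{E-read}
\end{equation}
A time-stamped message whose delay lies in a known interval of length $u_{lj}$ provides such a reading. Further messages do not help in the worst case, since they may all produce the same reading.

Denote by $\Theta(\bm{h})$ the set of vectors $\bm{\theta}$ that satisfy \eqref{E-read}. The planner sees all readings and then chooses $\bm{x}\in\mathbb{R}^{n}$. The \emph{guaranteed span} is
\begin{equation}
\Gamma
=
\sup_{\bm{h}:\ \Theta(\bm{h})\ne\emptyset}\ \inf_{\bm{x}}\ \sup_{\bm{\theta}\in\Theta(\bm{h})}
\left(\max_{i}y_{i}-\min_{i}y_{i}\right).
\label{E-Gamma}
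\end{equation}
With zero uncertainties, this is the minimum found in \cite{BT,Kri13}. With $y_{i}=x_{i}+\theta_{i}$ for all $i$, it is the optimal precision of \cite{LL,HMM}. Our problem is to compute $\Gamma$ from the lags and the uncertainties.

\section{Preliminary Results}\label{S-PR}

\subsection{Max-Plus Notation}

The matrix $\bm{C}=(c_{ij})$ is taken over the semifield $\mathbb{R}_{\max,+}$, with addition $\max$ and multiplication $+$. It is always assumed to be regular, which means that each row and each column has a finite entry. It is \emph{Boolean} if all finite entries are $0$. Clock synchronization corresponds to the identity matrix $\bm{C}=\bm{I}$ of the semifield.

Unless stated otherwise, formulas are written in ordinary arithmetic. Put
$$
S_{i}=\{j\mid c_{ij}>-\infty\},
\qquad
b_{j}=\max_{i}c_{ij},
\qquad
s_{ij}=b_{j}-c_{ij}\geq0
\quad(j\in S_{i}).
$$
The fan-in is $f=\max_{i}|S_{i}|$. A Boolean matrix has all $s_{ij}=0$, and we identify its rows with the sets $S_{i}$. In this notation, the solution of \cite{Kri13} for a common clock is $x_{j}=\alpha-b_{j}$ with any real $\alpha$, and its span is $\max_{i}\min_{j\in S_{i}}s_{ij}$.

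\subsection{Bounds on Clock Differences}

Let $\bm{D}=(d_{lj})$ be the distance matrix of the network with link lengths $u_{lj}$. Denote by $\mathcal{R}$ the polyhedron of real $n\times n$ matrices $\bm{R}=(r_{lj})$ such that
$$
r_{ll}=0,
\qquad
r_{lj}\leq r_{la}+r_{aj}
$$
for all $l,a,j$, and $r_{lj}+r_{jl}\leq u_{lj}$ for every link $\{l,j\}$.

\begin{lemma}\label{L-R}
The following statements hold.
\begin{enumerate}[(a)]
\item If $\bm{R}\in\mathcal{R}$, then $r_{lj}+r_{jl}\leq d_{lj}$ for all $l,j$, and $(r_{lj}+p_{j}-p_{l})\in\mathcal{R}$ for every $\bm{p}\in\mathbb{R}^{n}$.
\item Give the two directions of each link nonnegative lengths whose sum is at most its uncertainty. Then the matrix of directed distances belongs to $\mathcal{R}$. In particular, $\bm{D}/2\in\mathcal{R}$.
\item For every $\bm{R}\in\mathcal{R}$ and every spanning tree $T$ of the network, there is $\bm{p}\in\mathbb{R}^{n}$ such that $r_{lj}\leq d_{T}(l,j)/2+p_{l}-p_{j}$ for all $l,j$, where $d_{T}$ is the distance in $T$.
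\end{enumerate}
\end{lemma}
\begin{proof}
Statements (a) and (b) follow from the definitions and the triangle inequality. For (c), choose $\bm{p}$ with $p_{l}-p_{j}=(r_{lj}-r_{jl})/2$ on the links of $T$. The inequality holds on these links, and summation along tree paths extends it to all pairs.
\end{proof}

\subsection{Complexity Assumptions}

Numerical data are rational and written in binary. An algorithm has \emph{ratio} $\alpha$ if it returns a number $E$ with $E\leq\Gamma\leq\alpha E$.

We use the Exponential Time Hypothesis (ETH) in the form given by sparsification \cite{IPZ}: for some $\delta>0$, satisfiability of 3-CNF formulas with $\mu$ clauses cannot be decided in time $O(2^{\delta\mu})$. The Strong Exponential Time Hypothesis (SETH) \cite{IP} implies that, for every $\delta>0$, satisfiability of CNF formulas with $\nu$ variables cannot be decided in time $2^{(1-\delta)\nu}$ times a polynomial in the size of the formula.

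\section{Optimization Problem}\label{S-OP}

For $\bm{R}\in\mathcal{R}$, let $\Theta_{\bm{R}}$ be the set of all $\bm{\theta}$ with $\theta_{l}-\theta_{j}\leq r_{lj}$ for all $l,j$. We first consider the problem to find $\bm{x}\in\mathbb{R}^{n}$ that
\begin{equation}
\text{minimizes}
\quad
\max_{\bm{\theta}\in\Theta_{\bm{R}}}\left(\max_{i}y_{i}-\min_{i}y_{i}\right).
\label{P-R}
\end{equation}
Define a map $F_{\bm{R}}\colon\mathbb{R}^{n}\to\mathbb{R}^{n}$ by
$$
F_{\bm{R}}(\bm{w})_{l}=\max_{i}\min_{j\in S_{i}}(r_{lj}+s_{ij}+w_{j}).
$$
It is continuous and monotone, and it commutes with the addition of a constant to all components. By the triangle inequality,
\begin{equation}
F_{\bm{R}}(\bm{w})_{l}-F_{\bm{R}}(\bm{w})_{j}\leq r_{lj}.
\label{E-Lip}
\end{equation}

The next result shows that the solution for a common clock has to be corrected by an eigenvector of this map. The facts on eigenvectors in its proof are standard \cite{GG}.

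\begin{theorem}\label{T-R}
For every $\bm{R}\in\mathcal{R}$, there are a number $\lambda(\bm{R})$ and a vector $\bm{w}$ such that $F_{\bm{R}}(\bm{w})_{l}=\lambda(\bm{R})+w_{l}$ for all $l$.

The minimum in problem \eqref{P-R} equals $\lambda(\bm{R})$. It is attained at $x_{j}=\alpha-b_{j}-w_{j}$ for any real $\alpha$.
\end{theorem}
\begin{proof}
Write $x_{j}=-b_{j}-v_{j}$. Then $\max_{i}y_{i}=\max_{l}(\theta_{l}-v_{l})$, and hence
$$
\max_{i}y_{i}-\min_{i}y_{i}
=
\max_{l}\max_{i}\min_{j\in S_{i}}(\theta_{l}-\theta_{j}+s_{ij}+v_{j}-v_{l}).
$$
For fixed $l$, the vector with components $\theta_{j}=-r_{lj}$ lies in $\Theta_{\bm{R}}$ and maximizes all the differences $\theta_{l}-\theta_{j}$ at once. The objective function in \eqref{P-R} is therefore $\max_{l}(F_{\bm{R}}(\bm{v})_{l}-v_{l})$.

By \eqref{E-Lip}, the map with components $F_{\bm{R}}(\bm{w})_{l}-F_{\bm{R}}(\bm{w})_{1}$ takes its values in a compact box. By Brouwer's theorem it has a fixed point $\bm{w}$, which is the required eigenvector.

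Given any $\bm{v}$, choose $l$ that minimizes $v_{l}-w_{l}$. Monotonicity yields
$$
F_{\bm{R}}(\bm{v})_{l}\geq F_{\bm{R}}(\bm{w})_{l}+v_{l}-w_{l}=\lambda(\bm{R})+v_{l}.
$$
Thus $\lambda(\bm{R})$ bounds the objective function from below, and $v_{j}=w_{j}-\alpha$ attains the bound.
\end{proof}

For $\bm{C}=\bm{I}$, the number $\lambda(\bm{R})$ is the maximum cycle mean of $\bm{R}$, as in \cite{HMM,AHR}. In general it is the value of a mean payoff game \cite{AGG}. None of our algorithms needs to solve this game exactly.

We now pass to the worst readings. A \emph{selection} $(Z,\sigma)$ consists of a nonempty set $Z\subseteq V$ and a map $\sigma$ that assigns to each $l\in Z$ a row with $S_{\sigma(l)}\subseteq Z$. The pairs $(l,j)$ with $l\in Z$ and $j\in S_{\sigma(l)}$ are its \emph{moves}. Let $\gamma(Z,\sigma)$ be the value of the linear program
\begin{equation}
\begin{aligned}
&\text{maximize}&&\gamma,\\
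&\text{subject to}&&r_{lj}+s_{\sigma(l)j}\geq\gamma\quad\text{for all moves }(l,j),\\
&&&\bm{R}\in\mathcal{R}.
\end{aligned}
\label{P-LP}
\end{equation}

\begin{theorem}\label{T-char}
The guaranteed span has the following properties.
\begin{enumerate}[(a)]
\item $\Gamma\geq\gamma(Z,\sigma)$ for every selection, and $\Gamma\geq\lambda(\bm{R})$ for every $\bm{R}\in\mathcal{R}$.
\item There are a selection $(V,\sigma)$ and a matrix $\bm{R}\in\mathcal{R}$ with nonnegative entries such that $r_{lj}+s_{\sigma(l)j}\geq\Gamma$ for all moves $(l,j)$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\Theta(\bm{h})$ is nonempty, the numbers $r_{lj}=\max\{\theta_{l}-\theta_{j}\mid\bm{\theta}\in\Theta(\bm{h})\}$ form a matrix $\bm{R}\in\mathcal{R}$ with $\Theta_{\bm{R}}=\Theta(\bm{h})$. Conversely, for any $\bm{R}\in\mathcal{R}$, the readings $h_{lj}=(r_{lj}-r_{jl})/2$ satisfy $\Theta(\bm{h})\supseteq\Theta_{\bm{R}}$. Theorem~\ref{T-R} now gives
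$$
\Gamma=\sup_{\bm{R}\in\mathcal{R}}\lambda(\bm{R}).
$$
By \eqref{E-Lip}, an eigenvector of $F_{\bm{R}}$ satisfies $w_{l}-w_{j}\leq r_{lj}$ for all $l,j$. Hence the numbers $r'_{lj}=r_{lj}+w_{j}-w_{l}$ satisfy $0\leq r'_{lj}\leq d_{lj}$, and
\begin{equation}
\lambda(\bm{R})=\max_{i}\min_{j\in S_{i}}(r'_{lj}+s_{ij})
\quad\text{for every }l.
\label{E-norm}
\end{equation}
In particular, $\Gamma$ is finite.

Let $(\gamma,\bm{R})$ be feasible in \eqref{P-LP}, let $\bm{w}$ be an eigenvector of $F_{\bm{R}}$, and let $l$ minimize $w_{l}$ over $Z$. Since $S_{\sigma(l)}\subseteq Z$, we have $\lambda(\bm{R})+w_{l}=F_{\bm{R}}(\bm{w})_{l}\geq\gamma+w_{l}$. Thus $\lambda(\bm{R})\geq\gamma$, which proves (a).

For any $\bm{R}\in\mathcal{R}$, let $\sigma(l)$ attain the maximum in \eqref{E-norm}. Then $(\lambda(\bm{R}),\bm{R}')$ is feasible in \eqref{P-LP} for $(V,\sigma)$. There are finitely many selections, so one of the programs has value $\Gamma$. Its optimal matrix $\bm{R}$ has $\lambda(\bm{R})=\Gamma$ by the previous paragraph. Applying \eqref{E-norm} to this matrix gives (b).
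\end{proof}

We call $(\bm{R},\sigma)$ in (b) an \emph{extremal pair}. Since one can guess a selection and solve \eqref{P-LP}, the questions whether $\Gamma\geq\gamma$ and whether $\Gamma>\gamma$ both belong to NP.

\section{Approximate Solutions}\label{S-AS}

The first estimate is explicit and applies to every matrix. It uses the $n^{2}$-fold iterate of $F=F_{\bm{D}/2}$ at the origin $\bm{0}\in\mathbb{R}^{n}$, and takes $O(mn^{4})$ arithmetic operations.

\begin{theorem}\label{T-two}
The number $E=n^{-2}\min_{l}F^{n^{2}}(\bm{0})_{l}$ satisfies $E\leq\Gamma\leq2E$.
\end{theorem}
\begin{proof}
Take an eigenvector $\bm{w}$ of $F$ with least component $0$. Monotonicity gives $F^{n^{2}}(\bm{0})_{l}\leq n^{2}\lambda(\bm{D}/2)+w_{l}$, and so $E\leq\lambda(\bm{D}/2)\leq\Gamma$.

Let $(\bm{R},\sigma)$ be an extremal pair, and give a move $(l,j)$ the nonnegative cost $d_{lj}/2+s_{\sigma(l)j}$. By induction on $t$, the number $F^{t}(\bm{0})_{l}$ is at least the least cost of a walk of $t$ moves from $l$.

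Consider a simple cycle of $L\leq n$ moves. Let $\rho^{+}$ and $\rho^{-}$ be the sums of the entries of $\bm{R}$ along the cycle and along its reverse. Since $\bm{R}$ is nonnegative, the triangle inequality bounds each term of $\rho^{+}$ by $\rho^{-}$. The sum of the distances $d_{lj}$ over the cycle is therefore at least $\rho^{+}+\rho^{-}\geq(1+1/n)\rho^{+}$. Hence the cost of the cycle is at least
$$
\frac{n+1}{2n}\left(\rho^{+}+\sum s_{\sigma(l)j}\right)\geq\frac{n+1}{2n}L\Gamma.
$$
A walk of $n^{2}$ moves decomposes into simple cycles and a path of at most $n-1$ moves. Its cost is at least
$$
(n^{2}-n+1)\frac{n+1}{2n}\Gamma=\frac{n^{3}+1}{2n}\Gamma\geq\frac{n^{2}}{2}\Gamma.
\qedhere
$$
\end{proof}

When the fan-in is bounded, a selection of bounded size is nearly optimal.

\begin{theorem}\label{T-scheme}
Suppose that $\bm{C}$ has fan-in $f$, and let $k\geq1$ be an integer. Then the ratio $1+1/k$ is achieved by solving at most $m^{f+f^{2}+\cdots+f^{k}}$ programs \eqref{P-LP}.
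\end{theorem}
\begin{proof}
For any map $\sigma$ from nodes to rows, define
$$
Z_{0}=S_{1},
\qquad
Z_{t+1}=Z_{t}\cup\bigcup_{l\in Z_{t}}S_{\sigma(l)}.
$$
Put $\sigma'(l)=\sigma(l)$ on $Z_{k-1}$ and $\sigma'(l)=1$ on $Z_{k}\setminus Z_{k-1}$. Then $(Z_{k},\sigma')$ is a selection. The construction consults $\sigma$ at $|Z_{k-1}|\leq f+\cdots+f^{k}$ nodes. We run it for all possible sequences of answers and return the largest value $E$ of $\gamma(Z_{k},\sigma')$. By Theorem~\ref{T-char}(a), $E\leq\Gamma$.

Now let $(\bm{R},\sigma)$ be an extremal pair. For $l\in Z_{k}$, let $t_{l}$ be the least $t$ with $l\in Z_{t}$, and put $t_{l}=0$ elsewhere. By Lemma~\ref{L-R}(a), the matrix with entries
$$
r'_{lj}=r_{lj}+\frac{\Gamma}{k+1}(t_{l}-t_{j})
$$
belongs to $\mathcal{R}$. Consider a move $(l,j)$ of $(Z_{k},\sigma')$. If $t_{l}<k$, then $t_{j}\leq t_{l}+1$ and $r_{lj}+s_{\sigma'(l)j}\geq\Gamma$. If $t_{l}=k$, then $t_{j}=0$ and $r_{lj}+s_{\sigma'(l)j}\geq0$. In both cases, $r'_{lj}+s_{\sigma'(l)j}\geq k\Gamma/(k+1)$. Thus $E\geq k\Gamma/(k+1)$.
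\end{proof}

\section{Limits of Approximation}\label{S-LB}

All matrices in this section are Boolean. Lower bounds on $\Gamma$ are obtained by combining directed lengths, as in Lemma~\ref{L-R}(b), with Theorem~\ref{T-char}(a). Upper bounds come from an extremal pair, for which $r_{lj}\geq\Gamma$ on every move.

\subsection{Unrestricted Fan-In}

We lift a satisfiability problem to a graph of large girth, an idea familiar from constraint satisfaction \cite{FV}. The auxiliary graph is supplied by the deletion method of Erd\H{o}s \cite{Erd}.

\begin{lemma}\label{L-H}
For every $g$, there is a bipartite graph $H$ of girth greater than $g$, with sides $X,Y$ of equal size $N$ and with edges in three colors, that has the following property. Any sets $X'\subseteq X$ and $Y'\subseteq Y$ of size at least $N/3$ are joined by more than $2N$ edges of each color.
\end{lemma}
\begin{proof}
Independently for each pair in $X\times Y$, insert an edge with probability $540/N$ and color it uniformly at random. For fixed $X',Y'$ and a fixed color, the expected number of edges is at least $20N$. By the Chernoff bound, there are fewer than $10N$ with probability at most $e^{-5N/2}$. There are at most $3\cdot4^{N}$ choices, so with probability tending to one this happens for none of them.

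The expected number of cycles of length at most $g$ is bounded independently of $N$. For large $N$, we can therefore also require fewer than $N$ such cycles. It remains to delete an edge from each.
\end{proof}

\begin{theorem}\label{T-hard-two}
For every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish $\Gamma\geq1-\eta$ from $\Gamma\leq1/2$, even if $\bm{C}$ is Boolean and all uncertainties are $1$ or $2$. Hence no polynomial algorithm has a constant ratio less than $2$, unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}
\begin{proof}
We may assume that $\eta=1/(k+2)$ for an integer $k\geq1$. Fix a graph $H$ from Lemma~\ref{L-H} with $g=2k+1$.

Satisfiability is NP-complete for formulas with at most three literals in each clause and at most three occurrences of each variable \cite{Tov}. Let $B$ be the variable-clause incidence graph of such a formula. It is bipartite with degrees at most three, so we can properly color its edges with three colors in polynomial time.

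An \emph{option} of a clause is a set consisting of one incident edge. An \emph{option} of a variable is either the set of its positive occurrences or the set of its negative occurrences. The formula is satisfiable if and only if the vertices of $B$ can choose pairwise disjoint options: each variable chooses its false occurrences, and each clause a true one.

\emph{Construction.} The nodes are the pairs $(v,a)$ with $v$ a variable and $a\in X$, and the pairs $(v',a')$ with $v'$ a clause and $a'\in Y$. Define a graph $G$ on them by joining $(v,a)$ to $(v',a')$ when $vv'$ and $aa'$ are edges of the same color in $B$ and $H$. We say that this edge lies over $vv'$. The projection of $G$ to $H$ is injective on the edges at each node, so $G$ also has girth greater than $2k+1$. Edges of $G$ become links of uncertainty $1$, and all other pairs of nodes become links of uncertainty $2$.

Call a set $Q$ of nodes \emph{admissible} if it lies in a ball of radius $k$ in $G$, and each $l=(v,a)\in Q$ can be assigned an option of $v$ such that at most one edge at $l$ over this option has its other end in $Q$. Here $v$ may be a variable or a clause. The rows of $\bm{C}$ are the complements of the admissible sets.

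Balls in $G$ have bounded size, so the construction takes polynomial time. Apart from finitely many formulas, all rows are nonempty. The empty set is admissible, so $\bm{C}$ is regular.

\emph{Satisfiable formulas.} Choose disjoint options. Orient $B$ so that the chosen edges leave the vertex that chose them, and orient $G$ accordingly. Give each edge of $G$ length $1-\eta$ in its direction and length $\eta$ in the opposite direction. Give the other links length $1$ in both directions.

Let $Q_{l}$ be the set of nodes from which $l$ can be reached by a directed path of at most $k$ edges of $G$. By the girth condition, $Q_{l}$ induces a tree whose edges point towards $l$. Each of its nodes has at most one outgoing edge within $Q_{l}$, so $Q_{l}$ is admissible.

A path from $l$ to a node outside $Q_{l}$ either contains a step of length at least $1-\eta$, or consists of at least $k+1$ reversed edges. In both cases its length is at least $1-\eta$. The selection with $S_{\sigma(l)}=V\setminus Q_{l}$ gives $\Gamma\geq1-\eta$.

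\emph{Unsatisfiable formulas.} Take an extremal pair and write $S_{\sigma(l)}=V\setminus Q_{l}$. If $l\notin Q_{l}$ for some $l$, then $\Gamma\leq r_{ll}=0$. Otherwise, admissibility of $Q_{l}$ assigns an option to each node $l$. For every vertex of $B$, choose an option assigned to at least $N/3$ of its $N$ nodes.

Some edge $vv'$ belongs to the options chosen at both its ends. By Lemma~\ref{L-H}, more than $2N$ edges over $vv'$ join nodes to which these two options were assigned. There are at most $2N$ such nodes $l$, and at each of them at most one of these edges leads into $Q_{l}$. Hence some edge $\{l,j\}$ of $G$ has $j\notin Q_{l}$ and $l\notin Q_{j}$. Both $(l,j)$ and $(j,l)$ are moves, and so $2\Gamma\leq r_{lj}+r_{jl}\leq1$.
\end{proof}

\subsection{Bounded Fan-In}

The next result shows that the exponential growth of the exponent in Theorem~\ref{T-scheme} is inherent, already when each product depends on two activities.

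\begin{theorem}\label{T-hard-f}
Assume ETH. There are constants $c,\varepsilon_{0}>0$ such that, for every $f\geq2$ and $0<\varepsilon<\varepsilon_{0}$, no algorithm with ratio $1+\varepsilon$ for fan-in $f$ runs in time $O(n^{e})$ with $e=f^{c/\varepsilon}$. This holds even for Boolean matrices with disjoint rows and integer uncertainties at most $30$.
\end{theorem}
\begin{proof}
Fix $k\geq1$ and put $L=3k+4$. From a 3-CNF formula with $\mu$ clauses, we build an instance with $n=O(\mu+8^{\mu/f^{k}})$ nodes such that
\begin{equation}
\Gamma\geq30\quad\text{if the formula is satisfiable},
\qquad
\Gamma\leq30-\frac{1}{16L}\quad\text{otherwise}.
\label{E-gap}
\end{equation}

\emph{Construction.} Split the clauses into blocks of size at most $\lceil\mu/f^{k}\rceil$, indexed by the words $v=v_{1}\cdots v_{k}$ over $\{1,\ldots,f\}$. Let $\Pi_{v}$ be the set of satisfying assignments to the variables of block $v$. We may assume that these sets are nonempty.

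Define a digraph $B$ with vertices $v$ of kind $0$, vertices $(v,1,a)$ of kind $1$ and vertices $(v,2,a)$ of kind $2$, where $1\leq a\leq f$. These vertices are said to belong to block $v$. The arcs are
$$
v\to(v,1,a),
\qquad
(v,1,a)\to(v,2,a'),
\qquad
(v,2,a)\to v_{2}\cdots v_{k}a'
$$
for all $v,a,a'$. There are no loops, and each vertex has $f$ distinct successors. Every vertex of kind $0$ can be reached from every vertex in at most $3k+2$ steps.

The network has three types of nodes. There is a \emph{main node} $[\alpha,\beta,\pi]$ for each arc $\alpha\to\beta$ and each $\pi\in\Pi_{v}$, where $v$ is the block of $\alpha$. Its kind is the kind of $\alpha$. There is a node for each literal. Finally, there are \emph{hubs} $o$ and $o_{M}$, where $M$ ranges over all sets of vertices of $B$.

The hub $o$ is linked to each $o_{M}$ with uncertainty $1$, to each literal with uncertainty $29$, and to each main node with uncertainty $30$. The hub $o_{M}$ is linked with uncertainty $29$ to the nodes $[\alpha,\beta,\pi]$ such that $\alpha\in M$ and $\beta\notin M$.

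The remaining links are \emph{test links}, of uncertainty $11$. They join complementary literals, join each node $[\alpha,\beta,\pi]$ of kind $0$ to the literals that $\pi$ makes true, and join each such node of kind $1$ to the literals that $\pi$ makes false.

The rows of $\bm{C}$ are the sets $S(\alpha,\pi)=\{[\alpha,\beta,\pi]\mid\alpha\to\beta\}$, together with a singleton for each literal and each hub. They partition the nodes, and the fan-in is $f$. For fixed $f$ and $k$, the number of nodes is as stated.

\emph{Satisfiable formulas.} Fix a satisfying assignment, and let $Z$ consist of the main nodes whose $\pi$ agrees with it. Assign to $[\alpha,\beta,\pi]\in Z$ the row $S(\beta,\pi')$ contained in $Z$. This is a selection.

Give level $0$ to the nodes of kind $0$ in $Z$, level $1$ to true literals, level $2$ to false literals, and level $3$ to the nodes of kind $1$ in $Z$. Other main nodes have level $1$. The level changes by at most one along a test link. Let a step along a test link have length $10$ if it raises the level and length $1$ otherwise. On every other link, both directions get half of the uncertainty.

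Consider a move from $l=[\alpha,\beta,\pi]$ to $j=[\beta,\beta',\pi']$ and a path from $l$ to $j$. If the path avoids hubs, then both ends have test links. Thus $l$ has kind $0$ and $j$ has kind $1$, the level rises from $0$ to $3$, and the length is at least $30$.

Entering the set of hubs and leaving it cost at least $29/2$ each. A path through hubs therefore has length at least $30$ if it also uses a test link or enters this set twice. In the remaining case, all its interior nodes are hubs. No $o_{M}$ is linked to both $l$ and $j$, as this would require both $\beta\notin M$ and $\beta\in M$. Hence the path contains $o$ and has length at least $15+15$. This proves $\Gamma\geq30$.

\emph{Unsatisfiable formulas.} Let $(\bm{R},\sigma)$ be an extremal pair. We may assume that $\Gamma>55/2$. Call a pair of main nodes $[\alpha,\beta,\pi]$, $[\alpha',\beta',\pi']$ \emph{long} if $\beta=\alpha'$ or $\beta'=\alpha$. Call all other pairs of nodes \emph{short}.

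For each $M$, form a spanning tree $T_{M}$ by attaching to $o_{M}$ all main nodes linked to it, and attaching all other nodes to $o$. Distances in $T_{M}$ are at most $60$, and at most $59$ if one end is a literal or a hub. The two main nodes of a short pair are both attached to $o_{M}$ for at least one sixteenth of the sets $M$, and then their distance is at most $58$. Averaging Lemma~\ref{L-R}(c) over $M$ gives a vector $\bm{p}$ such that
\begin{equation}
r_{lj}+p_{j}-p_{l}\leq
\begin{cases}
30,&\text{if the pair is long},\\
30-1/16,&\text{if the pair is short}.
\end{cases}
\label{E-short}
\end{equation}

We claim that from every node there is a walk of at most $L$ moves whose last move is short. First note that a node with no short move is a main node $[\alpha,\beta,\pi]$ whose selected row has the form $S(\beta,\pi')$. Indeed, a singleton row gives a short move. A row $S(\alpha',\pi')$ with $\alpha'\ne\beta$ does too, because $\alpha'$ has a successor other than $\alpha$.

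Suppose that the claim fails at some node $[\alpha,\beta,\pi]$. By this observation, moves from the node can follow any walk of at most $L$ arcs from $\beta$ in $B$. For every word $v$, follow a walk to $v$ and continue through $(v,1,1)$ to $(v,2,1)$. We obtain a move $(l_{v},j_{v})$ from a node of kind $0$ with an assignment $\pi_{v}\in\Pi_{v}$ to a node of kind $1$ with an assignment $\pi'_{v}\in\Pi_{v}$.

Since $\bm{R}$ is nonnegative, its entries on test links are at most $11$. If $\pi_{v}\ne\pi'_{v}$, then $l_{v}$ and $j_{v}$ are linked to a common literal, and $\Gamma\leq22$. Hence $\pi_{v}=\pi'_{v}$ for all $v$. As the formula is unsatisfiable, some literal $\xi$ is true in one assignment $\pi_{v}$ and false in another assignment $\pi_{z}$. The paths $l_{v},\xi,\bar\xi,j_{v}$ and $l_{z},\bar\xi,\xi,j_{z}$ give
$$
2\Gamma\leq44+r_{\xi\bar\xi}+r_{\bar\xi\xi}\leq55.
$$
This contradiction proves the claim.

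By the claim, there are arbitrarily long walks in which at least a fraction $1/L$ of the moves are short. Every move has $r_{lj}\geq\Gamma$. Summing \eqref{E-short} along these walks and passing to the limit completes the proof of \eqref{E-gap}.

\emph{Running time.} By \eqref{E-gap}, ratio $1+\varepsilon$ decides satisfiability if $\varepsilon\leq1/(480L)$. For small $\varepsilon$, this allows a choice of $k\geq1/(2000\varepsilon)$. Put $c=1/4000$. An algorithm with the stated running time would decide satisfiability in time $2^{3\mu/f^{k/2}}$ times a polynomial in $\mu$. Since $f\geq2$, this contradicts ETH once $\varepsilon$ is below a constant independent of $f$.
\end{proof}

\subsection{Clock Synchronization}

We now take $\bm{C}=\bm{I}$, so that a selection maps nodes to nodes. The matrix $\bm{D}/2$ and a pair of nodes at maximum distance give the known lower bound of half the diameter. We show that the excess over this bound encodes the size of a minimum set cover.

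Let $\mathcal{A}$ be a family of at least two subsets of a finite set $W$, no two of which cover $W$. Its \emph{cover network} has the members of $\mathcal{A}$ and the elements of $W$ as nodes. Any two elements are linked, and a set $A$ is linked to the elements \emph{outside} $A$. All uncertainties equal $1$. The diameter is two.

\begin{lemma}\label{L-cover}
In a cover network, the following statements hold.
\begin{enumerate}[(a)]
\item If $W$ has a cover by at most $k$ sets, then $\Gamma\geq1+1/k$.
\item If $W$ has no cover by at most $K$ sets, where $K\geq1$, then $\Gamma\leq1+1/K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We may assume that $A_{0},\ldots,A_{k-1}$ is a minimum cover, indexed modulo $k$. Put $\varphi(A_{t})=t$. For $e\in W$, let $\varphi(e)$ be an index $t$ with $e\in A_{t}$. Put $\varphi=0$ on the other nodes. Give a step from $l$ to $j$ the length equal to the fractional part of $(\varphi(j)-\varphi(l))/k$. The two lengths on a link add up to $0$ or $1$.

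Every path from $A_{t}$ to $A_{t+1}$ has length congruent to $1/k$ modulo $1$, and has at least two steps. No neighbor of a set in the cover has the same value of $\varphi$ as that set. Hence the first and last steps have length at least $1/k$ each, and the total is at least $1+1/k$. The selection $A_{t}\mapsto A_{t+1}$ gives the bound.

(b) Take an extremal pair, any $v_{0}\in W$, and $v_{t+1}=\sigma(v_{t})$. Some element $e$ lies outside all sets among $v_{1},\ldots,v_{K}$. It is at distance at most $1$ from each of $v_{0},\ldots,v_{K}$. Since $\bm{R}$ is nonnegative,
\begin{equation}
K\Gamma
\leq\sum_{t=0}^{K-1}(r_{v_{t}e}+r_{ev_{t+1}})
\leq\sum_{t=0}^{K}(r_{v_{t}e}+r_{ev_{t}})
\leq\sum_{t=0}^{K}d_{v_{t}e}.
\label{E-star}
\end{equation}
The last sum is at most $K+1$.
\end{proof}

\begin{theorem}\label{T-NP}
Let $\bm{C}=\bm{I}$.
\begin{enumerate}[(a)]
\item Deciding whether $\Gamma\geq\gamma$ for a given rational $\gamma$ is NP-complete, even for networks of diameter two with unit uncertainties.
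\item For networks with rational uncertainties, deciding whether $\Gamma$ equals half the diameter is coNP-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
Membership follows from the remark after Theorem~\ref{T-char}. Consider the NP-complete question whether a family that covers a nonempty set has a subcover of size at most $q$. Take four disjoint copies of the instance. The result has either a cover by at most $4q$ sets or no cover by at most $K=4q+3$ sets. Lemma~\ref{L-cover} proves (a) with $\gamma=1+1/(4q)$.

For (b), put $\eta=1/(4q+1)$ and add a node $z$ linked to every element with uncertainty $1+2\eta$. Half the diameter is now $1+\eta$. If a cover by at most $4q$ sets exists, the proof of Lemma~\ref{L-cover}(a) still applies and gives $\Gamma\geq1+1/(4q)>1+\eta$.

Otherwise, choose $v_{0},\ldots,v_{K}$ and $e$ as in the proof of Lemma~\ref{L-cover}(b). If $z$ occurs at most once in the walk, then \eqref{E-star} gives $K\Gamma\leq K+1+2\eta=K(1+\eta)$. If not, two consecutive occurrences of $z$ bound a closed walk of $L$ moves, where $L\geq2$ because $r_{zz}=0<\Gamma$. Routing its moves through $e$ gives $L\Gamma\leq L+2\eta$. In both cases $\Gamma\leq1+\eta$, so $\Gamma$ equals half the diameter.
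\end{proof}

The model of \cite{Kri13} also admits start-start constraints. The requirement that all real start times lie within $\gamma$ of one another is a system of such constraints. Thus, by (b), it is coNP-hard even to decide whether given start-start constraints can be guaranteed for all readings.

Finally, we show that Theorem~\ref{T-scheme} has the right exponent for $f=1$. The gap for set cover that we need is known from \cite{KLM,Lin}. We include a short form of Lin's construction \cite{Lin}.

\begin{theorem}\label{T-SETH}
Assume SETH, and fix an integer $k\geq3$ and numbers $1\leq\alpha<1+1/k$ and $0<\delta<1$. No algorithm with ratio $\alpha$ runs in time $O(n^{k-\delta})$, even for $\bm{C}=\bm{I}$ and networks of diameter two with unit uncertainties.
\end{theorem}
\begin{proof}
Fix an integer $K$ with $\alpha(1+1/K)<1+1/k$. Split the $\nu$ variables of a CNF formula into $k$ blocks of nearly equal size. The family $\mathcal{A}$ has one set for each assignment $\pi$ to a single block.

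The elements of $W$ are the pairs $(J,\psi)$, where $J$ is a set of at most $K^{2}$ variables and $\psi$ maps assignments to $J$ to clauses. We let $\pi$ cover $(J,\psi)$ if $\pi$ satisfies $\psi(\zeta)$ for some assignment $\zeta$ to $J$ that agrees with $\pi$ on their common variables. For each block, we add one more element, covered exactly by the assignments to that block. No two sets then cover $W$. The size of $W$ is polynomial in the size of the formula, and $|\mathcal{A}|=O(2^{\nu/k})$.

The $k$ restrictions of a satisfying assignment cover $W$: for $(J,\psi)$, take as $\zeta$ its restriction to $J$.

Suppose that the formula is unsatisfiable, and consider at most $K$ block assignments. Choose $J$ to contain a distinguishing variable for every two of them that belong to the same block. Each $\zeta$ then agrees with at most one of them in each block. Those that agree with $\zeta$ extend to a complete assignment, which violates some clause. Define $\psi(\zeta)$ to be this clause. The element $(J,\psi)$ is not covered.

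By Lemma~\ref{L-cover}, ratio $\alpha$ on the cover network decides satisfiability. Time $O(n^{k-\delta})$ would give time $2^{(1-\delta/k)\nu}$ times a polynomial, contrary to SETH.
\end{proof}

For ratio $1+\varepsilon$ with $\varepsilon<1/3$, Theorem~\ref{T-scheme} thus uses at most $n^{\lceil1/\varepsilon\rceil}$ linear programs, while SETH excludes every exponent below $\lceil1/\varepsilon\rceil-1$.

\section{Numerical Example}\label{S-NE}

Take the start-finish matrix of the three-activity project in \cite{Kri13}, and link every two clocks with uncertainty $u$. Then
$$
\bm{C}=
\begin{pmatrix}
4&0&-\infty\\
2&3&1\\
1&1&3
\end{pmatrix},
\qquad
(s_{ij})=
\begin{pmatrix}
0&3&\cdot\\
2&0&2\\
3&2&0
\end{pmatrix},
$$
where the dot marks an undefined entry.

Let $\bm{R}$ have entries $2u/3$ along the cycle $1\to2\to3\to1$ and $u/3$ along its reverse. With $\sigma=(2,3,1)$, Theorem~\ref{T-char}(a) gives $\Gamma\geq\min(2u/3,2)$. The matrix $\bm{D}/2$ with $\sigma=(3,1,1)$ gives $\Gamma\geq\min(u/2,3)$.

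Since $s_{ii}=0$, the map $F_{\bm{R}}$ is bounded above by the corresponding map for $\bm{C}=\bm{I}$. Hence $\Gamma\leq2u/3$ by \cite{LL}. If $\Gamma>2$, then the equalities $r_{11}=r_{33}=0$ force an extremal pair to have $\sigma(1)=3$ and $\sigma(3)=1$. This yields $\Gamma\leq s_{31}=3$ and $2\Gamma\leq r_{13}+r_{31}\leq u$. Altogether,
$$
\Gamma=
\begin{cases}
2u/3,&0\leq u\leq3,\\
2,&3\leq u\leq4,\\
u/2,&4\leq u\leq6,\\
3,&u\geq6.
\end{cases}
$$

For $u=0$, we recover the common completion time found in \cite{Kri13}. For small $u$, the span is the synchronization error of three clocks. For $u\geq6$, it is optimal to start the first activity so late that it alone determines all completion times.

\end{document}
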